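# A Corrected Fourier Series Estimator Adapts to Densities Near an Unknown Smooth Manifold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Fourier series density estimator takes negative values, and the usual ways of making it bona fide aim only at preserving its accuracy. We show that a different correction can take it from inconsistency to near optimality. The corrected estimate is the density of least $L^2$ norm that reproduces the estimated coefficients very accurately, once a small fraction of the mass is set aside. We prove a finite-sample error bound for independent observations from any bounded density on a torus. We then consider Hölder densities confined to a layer of thickness $n^{-b}$ about an unknown manifold, and smoother across the layer than along it. If $b$ is large enough and the manifold is smooth enough in relation to $b$, the corrected estimator, tuned by data splitting, attains the minimax $L^1$ rate up to a logarithmic factor. In sufficiently thin layers about a sphere, any correction that never increases the integrated squared error leaves the series estimator inconsistent, for every non-random cut-off. No mixture of $n$ normal densities is consistent there either.

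*Key words:* bona fide densities, density estimation, manifolds, minimax rates, moment matching, super-resolution

## 1. Introduction and summary

Estimators built on signed kernels have small bias, but need repair before one can simulate from them. Glad, Hjort & Ushakov (2003) replaced an estimate $\hat f$ whose positive part has mass at least 1 by $\max(0,\hat f-\xi)$, with $\xi$ chosen to give mass 1. They proved that the integrated squared error (ISE) never increases, and observed that the spurious waves of the sinc kernel estimator disappear. They did not try to measure the gain. How much can be gained from knowing that the function to be estimated is a density?

We study this question for the Fourier series estimator, the periodic version of the sinc estimator. Suppose that $n$ observations in dimension $d$ lie within distance $\delta$ of an unknown manifold of dimension $k$. When $\delta$ is far below the shortest wavelength in the series, the estimate looks nothing like the density. Its coefficients nevertheless record the layer. If a trigonometric polynomial $\rho$ of moderate degree nearly vanishes on the manifold, they say that the mean of $\rho^2$ is tiny. A signed function can achieve this by cancellation, whereas a density has to concentrate near the manifold.

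This suggests a correction that keeps the coefficients. We prove that:

* for every bounded density, its ISE is controlled by approximation with *positive parts* of trigonometric polynomials, with a stochastic term governed by a covering number of the support;
* for densities of smoothness $\beta$ along the layer and $\sigma>\beta$ across it, it attains the minimax $L^1$ rate $n^{-1/\{2+k/\beta+(d-k)/\sigma\}}$ up to logarithms, when $\delta$ is a sufficiently small power of $n$ and the manifold is correspondingly smooth;
* in sufficiently thin spherical layers, no correction of the series estimator with the guarantee of Glad et al. is consistent, whatever non-random cut-off is used.

The correction is a convex minimization whose input is the series estimate. The manifold, its dimension and its tangent spaces are never estimated.

Other corrections are due to Gajek (1986) and Hall & Murison (1993). The non-negative function of least norm with given moments is a classical object; see Goodrich & Steinhardt (1986) and Borwein & Lewis (1991). Barron & Sheu (1991) analyse its maximum entropy counterpart for smooth, bounded log-densities. Dudík et al. (2007) relax the moment constraints by an amount comparable to the sampling error. Our tolerance is much smaller, so the true density need not satisfy the constraints. That positivity can yield super-resolution is known from Donoho et al. (1992) and Lewis (1996). Moments are used to recover supports, and densities on algebraic varieties, by Vu et al. (2020), Pauwels et al. (2021) and Bentancur et al. (2026).

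For data exactly on an unknown manifold, Divol (2022) and Tang & Yang (2023) give minimax rates in Wasserstein and related metrics. The closest work for layers is Berenfeld et al. (2024), who obtain the rate above with Bayesian normal mixtures, in Hellinger distance and under different conditions. Their bound has a second term, which grows as a power of $1/\delta$ and dominates in thin layers. It is thin layers that we treat. Rates for a specified class can in principle be reached by searching through a net of the whole class (Yatracos, 1985). The point here is that correcting a linear estimator suffices.

We measure errors by $\mathrm{ISE}(g)=\|g-f\|^2$, where $\|\cdot\|$ is the $L^2$ norm, and by $\|g-f\|_1$, which is the relevant quantity for simulation. Section 2 defines the correction and gives the general bound. Section 3 applies it near manifolds. Section 4 has examples and the inconsistency results, and section 5 has some concluding remarks. The longer proofs are in the appendix.

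## 2. Estimator correction that keeps the coefficients

Let $\mathbb T$ be the unit cube in $\mathbb R^d$ with opposite faces identified. Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f$ on $\mathbb T$. Denote their law by $P$ and their empirical measure by $P_n$. We write $\mu u=\int u\,d\mu$ and $u_\pm=\max(0,\pm u)$.

Let $V_N$ be the space of real trigonometric polynomials of degree at most $N$ in each variable. It has dimension $D=(2N+1)^d$. With $K_N$ the Dirichlet kernel, $\Pi\mu=K_N*\mu$ is the projection onto $V_N$, and the series estimator is
$$\hat f(x)=\Pi P_n(x)=\frac1n\sum_{i=1}^nK_N(x-X_i).$$

Fix an integer $L\ge\log(2N+1)$ and a number $0<\eta\le1/2$, and put $\varepsilon=e^{-L}$. Call a square integrable density $g$ *compatible* if there is a probability measure $\nu$ on $\mathbb T$ with
$$\|(1-\eta)\Pi g+\eta\,\Pi\nu-\hat f\|\le\varepsilon. \tag{1}$$
The corrected estimator is
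$$f^*=\text{the compatible density of least }L^2\text{ norm}. \tag{2}$$

If $\Pi g=\hat f$, then $\|g-\hat f\|^2=\|g\|^2-\|\hat f\|^2$. Thus (2) is a relaxed form of the nearest density *with the same coefficients*, while the correction of Glad et al. is the nearest density of all. The measure $\nu$ absorbs isolated observations, which could otherwise force spikes into $g$.

The estimator is well defined. The compatible densities form a convex set, which is closed in $L^2$ because the functions $\Pi\nu$ form a compact set. A sufficiently slight smoothing of $P_n$ is compatible, with $\nu=P_n$. Hence there is exactly one element of least norm.

Our first lemma says that $V_N$ is effectively small on a small set. Covering numbers are used in a similar way by Hamm & Steinwart (2021).

**Lemma 1**

*Suppose that a Borel set $S$ is covered by $M$ cubes of side $L/N$. There is a linear space $U$ of bounded Borel functions on $S$, containing the constants and of dimension at most $M(24dL)^d$, such that every $v\in V_N$ is within $\frac12\varepsilon\|v\|$ of an element of $U$, uniformly on $S$.*

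*Proof.* Split $S$ into Borel pieces, one in each cube. Let $U$ consist of the functions that are algebraic polynomials of degree less than $j=24dL$ on each piece. By Bernstein's inequality, the $j$th derivative of $v$ along a vector $y$ is bounded by $(2\pi N\sum_i|y_i|)^j\|v\|_\infty$. The Taylor remainder about the centre of a cube is therefore at most
$$\frac{(\pi dL)^j}{j!}\|v\|_\infty\le\Big(\frac{e\pi}{24}\Big)^j\|v\|_\infty\le e^{-24dL}D^{1/2}\|v\|.$$
Since $D\le e^{dL}$, the lemma follows. ∎

The coefficients of $\hat f$ have sampling errors of order $n^{-1/2}$, vastly larger than the $\varepsilon$ we shall use. The next lemma resolves this difficulty. After slight trimming, sample moments are *exactly* the moments of a small reweighting of the true distribution.

**Lemma 2**

*Let $P(S)=1$, and let $U$ be a linear space of bounded Borel functions on $S$, of dimension at most $R$, where $R\ge1$. With probability at least $1-1/n$ there are a function $w:S\to[0,2]$ and numbers $a_i\in[0,1]$ such that*
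$$P(wu)=\frac1n\sum_{i=1}^na_iu(X_i)\quad\text{for all }u\in U, \tag{3}$$
$$P(w-1)^2+\frac1n\sum_{i=1}^n(1-a_i)\le C_0\frac{R\log n}{n}. \tag{4}$$
*Here $C_0$ is an absolute constant.*

**Theorem 1**

*Let $f$ be bounded and vanish outside a Borel set $S$ that is covered by $M$ cubes of side $L/N$. There is a constant $C_1$, depending only on $d$, such that the following holds if*
$$C_1\min(D,ML^d)\frac{\log n}{n}\le\eta\le\frac12 .$$
*With probability at least $1-1/n$, for all $p\in V_N$,*
$$\mathrm{ISE}(f^*)\le10\Big\{\int_S(p-f)^2+\int_{S^c}p_+^2\Big\}+32B\eta+16\varepsilon\|p\|, \tag{5}$$
*where $B=\max(\|f\|_\infty,\ \sup_{\mathbb T}p,\ \sup_S|p|)$.*

Negative values of $p$ outside $S$ enter (5) only through $\varepsilon\|p\|$. They may thus be enormous, which allows $p$ to vary inside $S$ on scales much finer than $1/N$.

For an ordinary density little is lost. Take $S=\mathbb T$ and let $p$ be a de la Vallée Poussin mean of $f$. Then (5) is at most ten times the squared bias of the series estimator with cut-off $\lfloor N/2\rfloor$, plus a multiple of $\|f\|_\infty(\eta+\varepsilon)$. Here $\eta$ can be of order $N^d\log n/n$.

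## 3. Estimator correction near a manifold

Fix integers $1\le k<d$ and $q\ge m=d-k$, and numbers $\beta,\gamma>0$ and $\sigma,A,H\ge1$. For $0<\delta\le1$, let $\mathcal F(\delta)$ be the class of densities
$$f(x)=\delta^{-m}F\big(x,\rho(x)/\delta\big) \tag{6}$$
satisfying the following conditions, in which $C^s$ denotes the Hölder space.

(a) The components of $\rho:\mathbb T\to\mathbb R^q$ have $C^\gamma$ norm at most $A$. For each $s\in[\delta,1]$, the set $T=\{|\rho|\le3\delta\}$ can be covered by at most $As^{-k}$ cubes of side $s$.

(b) The function $F:\mathbb T\times\mathbb R^q\to[0,\infty)$ vanishes for $|t|\ge1$. Each $F(\cdot,t)$ has $C^\beta$ norm at most $H$, and each $F(x,\cdot)$ has $C^\sigma$ norm at most $H$.

The manifold is $\{\rho=0\}$, and $F(x,\cdot)$ is the profile across the layer. Both $\rho$ and $F$ are unknown, and no lower bound on $F$ is assumed. In this section and its proofs, $c$, $C$ and $C_2$ are positive constants that do not depend on $n$, $\delta$, $H$, $f$ or the tuning parameters.

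**Theorem 2**

*Fix $b>0$, and let $n^{-b}\le\delta\le1$. Let the positive integers $N,J,L$ and the number $\eta$ satisfy*
$$N\le n^2,\qquad J\ge N\delta,\qquad L\ge C_2J\log n,\qquad \eta\ge C_2N^kL^m\frac{\log n}{n}, \tag{7}$$
*and suppose that*
$$r=N^{-\beta}+J^{-\sigma}+\delta^{-1}(J/N)^\gamma+\eta^{1/2}\le c. \tag{8}$$
*Then every $f\in\mathcal F(\delta)$ has $\mathrm{ISE}(f^*)\le CH^2r^2\delta^{-m}$ with probability at least $1-1/n$, and*
$$\mathrm E\|f^*-f\|_1\le CHr .$$

Since $T$ has volume at most $A\delta^m$, we have $\|f\|^2\ge\delta^{-m}/A$. The first assertion therefore bounds the relative ISE by $CH^2r^2$. The estimator behaves as if it used bandwidth $1/N$ along the manifold and $\delta/J$ across it, although (2) singles out no direction.

The tuning can be left to the data. From the first half of the sample, compute $f^*$ for all permitted triples in which $N$, $L$ and $1/\eta$ are powers of two not exceeding $n^3$. Let $\mathcal A$ consist of the sets on which one candidate exceeds another. Let $f^\circ$ be a candidate $g$ minimizing $\max_{E\in\mathcal A}|\int_Eg-P'(E)|$, where $P'$ is the empirical measure of the second half. This is the selection rule of Devroye & Lugosi (2001, ch. 6). The estimator $f^\circ$ uses none of the parameters of $\mathcal F(\delta)$.

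**Theorem 3**

*The following bounds hold for all large $n$, uniformly over $f\in\mathcal F(\delta)$ and the stated ranges of $\delta$.*

(i) *Let $\sigma>\beta$, $\theta=1/\beta-1/\sigma$ and $\omega=n^{-1/(2+k/\beta+m/\sigma)}$. If $\omega^{\gamma\theta-1}\le\delta\le\omega^\theta$, then*
$$\mathrm E\|f^\circ-f\|_1\le CH\omega\,(\log n)^{(m+1)/2}.$$

(ii) *Let $\gamma\ge\beta+1$ and $\omega=\max\{n^{-\beta/(2\beta+k)},\,(\delta^kn^\gamma)^{-1/(2\gamma+k)}\}$. If $n^{-\gamma/k}\le\delta\le n^{-1/(2\beta+k)}$, then*
$$\mathrm E\|f^\circ-f\|_1\le CH\omega\,n^{d/(4\sigma)}(\log n)^{(m+1)/2}.$$

*In both cases, if $A$ and $H$ are large enough, every estimator has maximal $L^1$ risk at least $c\omega$ over $\mathcal F(\delta)$.*

In (i) the rate is free of $\delta$, and the range extends below any given power of $1/n$ when $\gamma$ is large.

Part (ii) concerns very smooth profiles. The loss in the exponent tends to zero as $\sigma$ grows, and $\omega$ involves only the dimension $k$. The range then goes down to $\delta=n^{-\gamma/k}$, where uniformly consistent estimation becomes impossible. Up to a logarithm, this is the accuracy with which a $C^\gamma$ manifold can be located from noiseless data (Aamari & Levrard, 2019).

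## 4. Illustrations and comparison

### 4.1. Two simple examples

Let $\rho:\mathbb T\to\mathbb R^m$ be $C^\gamma$, $\gamma\ge2$, with derivative of rank $m$ on its non-empty zero set. Let $u\in C^\beta$ be positive, and let $\varphi$ be a $C^\sigma$ density supported in the unit ball. The density proportional to $u(x)\varphi(\rho(x)/\delta)$ belongs to $\mathcal F(\delta)$ for all small $\delta$, with fixed $A$ and $H$. It describes data that satisfy $m$ unknown smooth equations up to errors of size $\delta$.

Next let $X=Y+\delta Z$. Here $Y$ has a $C^\beta$ density $u$ on a compact $k$-dimensional $C^\infty$ manifold $\mathcal M$ without boundary, lying inside the cube. The noise $Z$ is independent of $Y$, and has a $C^\infty$ density $\varphi$ supported in $\{|z|\le1/2\}$.

Let $\pi(x)$ be the point of $\mathcal M$ nearest to $x$. Let $\chi$ be a smooth cut-off that equals 1 near $\mathcal M$ and is supported where $\pi$ is smooth. Put $\rho(x)=(\chi(x)\{x-\pi(x)\},\,1-\chi(x))$, and for $t=(t',t_{d+1})$ put
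$$F(x,t)=\chi(x)\chi_1(t)\int_{|s|\le2}\varphi\Big(t'+\frac{\pi(x)-e_x(\delta s)}{\delta}\Big)\,u(e_x(\delta s))\,j_x(\delta s)\,ds .$$
Here $e_x$ is the exponential map of $\mathcal M$ at $\pi(x)$ and $j_x$ is its Jacobian. The smooth cut-off $\chi_1$ is 1 for $|t|\le1/2$ and 0 for $|t|\ge1$. For small $\delta$, a change of variables gives (6). In local orthonormal frames, the fraction inside $\varphi$ has $x$-derivatives bounded uniformly in $\delta$. Hence (a) and (b) hold for all $\gamma$ and $\sigma$. By theorem 3(ii), for any $a,b>0$,
$$\mathrm E\|f^\circ-f\|_1=O\big(n^{-\beta/(2\beta+k)+a}\big)\quad\text{uniformly for }n^{-b}\le\delta\le n^{-1/(2\beta+k)}. \tag{9}$$

The same holds for standard normal $Z$, with $X$ read modulo 1, if the upper limit for $\delta$ is divided by $\log n$. To see this, truncate the normal density smoothly at a radius of order $(\log n)^{1/2}$. This changes the law of the sample by at most $1/n$ in total variation. It multiplies the thickness by a factor of order $(\log n)^{1/2}$, and $H$ by a power of $\log n$.

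### 4.2. Comparison with other estimators

Call a density $g$ a *free correction* of $\hat f$ if $\|g-\phi\|\le\|\hat f-\phi\|$ for every square integrable density $\phi$. The correction of Glad et al. is free. Our second comparison is with normal mixtures of at most $n$ components. These include all normal kernel estimators, even with a separate data-driven bandwidth matrix at each observation.

**Theorem 4**

*Let $\mathcal M$ be a $k$-dimensional sphere of radius $1/4$ about the centre of the cube. Let $f=f_n$ be densities that vanish at distance more than $\delta=n^{-b}$ from $\mathcal M$ and are bounded by $H\delta^{-m}$, with $H$ fixed.*

(i) *If $b>1/k$, then for any non-random cut-offs $N=N_n$ and any free corrections $g_n$ of the series estimators, $\liminf\mathrm E\|g_n-f\|_1>0$.*

(ii) *If $b>2/k$, the $L^1(\mathbb R^d)$ distance from $f$ to the set of mixtures of $n$ normal densities tends to 2.*

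The theorem applies to the model $X=Y+\delta Z$ with bounded noise when $\mathcal M$ is such a sphere. In that model $f^\circ$ has the rate (9), however large $b$ is. The guarantee of never increasing the ISE therefore has to be given up in order to obtain the gain.

## 5. Concluding remarks

1. Near optimality is proved only in the ranges of theorem 3. Theorem 2 also applies to thicker layers, and to rough manifolds combined with rough profiles, but we do not claim that it is sharp there. The dimension $d$ is fixed throughout.

2. The correction uses the coefficients to a number of digits of order $L$. In case (ii), with $\sigma$ large, this is a small power of $n$. We have not studied the numerical solution of (2).

3. The proof needs all observations to lie in the layer. Although $\nu$ absorbs isolated points within the layer, it does not provide protection against background clutter.

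4. The results of Glad et al. hold under arbitrary dependence. Our bounds for $f^*$ use independence, but only through lemma 2.

## Appendix

*Proof of lemma 2.* The pairs $(w,a)$ form a convex, weakly compact subset of $L^2(P)\times\mathbb R^n$, and $(0,0)$ satisfies (3). The left side of (4) is convex and weakly lower semicontinuous, so it attains a minimum $Z_0$ subject to (3). The minimax theorem of Sion (1958) gives
$$Z_0=\sup_{u\in U}\min_{w,a}\Big[P\{(w-1)^2-wu\}+\frac1n\sum_i\{1-a_i+a_iu(X_i)\}\Big]=\sup_{u\in U}\{P_n\min(u,1)-P\psi(u)\},$$
where $\psi(z)=\max_{0\le w\le2}\{wz-(w-1)^2\}$. This function is non-decreasing, equals $-1$ for $z\le-2$, and equals $z+z^2/4$ on $[-2,2]$.

Put $\tau=\max\{-2,\min(u,1)\}$ and $\zeta=\tau+\tau^2/8$. Then $\min(u,1)\le\tau$ and $\psi(u)\ge\tau+\tau^2/4$, so
$$Z_0\le Z=\sup_u\{(P_n-P)\zeta-(P_n+P)\tau^2/8\}.$$

We use offset symmetrization, as in Liang et al. (2015). Replace $P$ by the empirical measure of an independent sample, using Jensen's inequality. Exchange the members of each pair at random, and apply the Cauchy–Schwarz inequality. With independent random signs $s_i$, this gives
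$$\mathrm Ee^{nZ/11}\le\mathrm E\sup_u\exp\Big[\frac2{11}\sum_i\{s_i\zeta(X_i)-\tau(X_i)^2/8\}\Big]. \tag{10}$$
Fix the data and $u$. Since $|\zeta|\le9|\tau|/8$, the mean of the exponential over the signs is at most
$$\exp\Big[\Big(\frac2{121}\cdot\frac{81}{64}-\frac1{44}\Big)\sum_i\tau(X_i)^2\Big]\le1.$$

By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension at most $R$ has an $s$-net in $L^1(P_n)$ with at most $e(R+1)(2e/s)^R$ members. Truncation does not increase pseudo-dimension, so the functions $\tau$ have a $1/n$-net of size at most $e(R+1)(6en)^R$. Passing to this net changes the sum in (10) by at most 2. Hence $\mathrm Ee^{nZ/11}\le n^{CR}$, and Markov's inequality completes the proof. ∎

*Proof of theorem 1.* Let $U$ be the space of lemma 1 or the restriction of $V_N$ to $S$, whichever has the smaller dimension. Take $C_1=C_0(24d)^d$ and work on the event of lemma 2, so that the left side of (4) is at most $\eta$. Put
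$$\eta_0=\frac1n\sum_i(1-a_i),\qquad g=\frac{wf}{1-\eta_0},\qquad \eta\nu=(\eta-\eta_0)g\,dx+\frac1n\sum_i(1-a_i)\Delta_{X_i},$$
where $\Delta_x$ is the unit mass at $x$. By (3) with $u=1$ we have $Pw=1-\eta_0$. Thus $g$ is a density, and $\nu$ is a probability measure carried by $S$.

The signed measure
$$(1-\eta)g\,dx+\eta\nu-P_n=wf\,dx-\frac1n\sum_ia_i\Delta_{X_i}$$
is carried by $S$, annihilates $U$, and has total variation at most 2. By the choice of $U$, its integral against $v\in V_N$ is at most $\varepsilon\|v\|$ in absolute value. Hence $g$ is compatible. Moreover,
$$g\le4f,\qquad\|g-f\|^2\le4\|f\|_\infty P(w-Pw)^2\le4B\eta. \tag{11}$$

For $p\in V_N$ and $h\ge0$, define
$$G(h)=\|h\|^2-2\int hp+\|p_+\|^2=\|h-p_+\|^2+2\int hp_- .$$
Let $\nu^*$ be a measure that accompanies $f^*$ in (1). Comparing the two instances of (1), we get
$$(1-\eta)\int(g-f^*)p\le2\varepsilon\|p\|+\eta(\nu^*p-\nu p)\le2\varepsilon\|p\|+2B\eta.$$
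The last step uses $p\le B$ everywhere and $p\ge-B$ on $S$. Since $\|f^*\|\le\|g\|$, it follows that
$$G(f^*)\le G(g)+8\varepsilon\|p\|+8B\eta.$$
By (11), $G(g)\le8B\eta+4G(f)$. Consequently
$$\|f^*-f\|^2\le2G(f^*)+2G(f)\le10G(f)+32B\eta+16\varepsilon\|p\|.$$
Finally, $(f-p_+)^2+2fp_-$ is at most $(p-f)^2$ on $S$ and equals $p_+^2$ outside $S$. ∎

*Proof of theorem 2.* We use Jackson's theorem in the following form (DeVore & Lorentz, 1993). The de la Vallée Poussin means of degree at most $\ell$ in each variable are linear operators, uniformly bounded in the supremum norm. They approximate a periodic function of unit $C^s$ norm to within $C(\ell+1)^{-s}$.

Apply these means to $F$ in $x$, and also in $t$ after substituting $t_j=2\cos(2\pi\vartheta_j)$. This gives a function $Q(x,t)$ that is trigonometric of degree at most $N/2$ in each $x_i$ and algebraic of total degree at most $J$ in $t$, with
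$$|Q-F|\le CH(N^{-\beta}+J^{-\sigma})\quad\text{for }|t|\le2.$$
Let $B_0\le CH$ be the supremum of $|Q|$ over $x\in\mathbb T$ and $|t|\le2$. Chebyshev's growth bound on lines through the origin gives $|Q|\le B_0|t|^J$ for $|t|\ge2$. In that region $(4|t|/7)^6\ge|t|$. Hence the polynomial
$$\tilde Q(x,t)=Q(x,t)-B_0(4|t|/7)^{6J}$$
is non-positive for $|t|\ge2$. For $|t|\le3/2$ it differs from $Q$ by at most $B_0(6/7)^{6J}\le CHJ^{-\sigma}$.

If $c$ is small, (8) implies $N\ge12J$ and $\eta\le1/2$. Approximate $\rho$ by a trigonometric polynomial $\tilde\rho$ of degree $\lfloor N/(12J)\rfloor$, and write $t=\rho(x)/\delta$ and $\tilde t=\tilde\rho(x)/\delta$. Then
$$|\tilde t-t|\le C\delta^{-1}(J/N)^\gamma\le\min(Cr,1/2).$$
Since $\sigma\ge1$, this gives $|F(x,\tilde t)-F(x,t)|\le CHr$.

Define $p(x)=\delta^{-m}\tilde Q(x,\tilde\rho(x)/\delta)$, which belongs to $V_N$, and let $S=\{|\rho|\le\delta\}$. On $S$ we have $|\tilde t|\le3/2$, so $|p-f|\le CHr\delta^{-m}$. At a point outside $S$ there are two possibilities. If $|\tilde t|\ge2$, then $p\le0$. Otherwise the point lies in $T$, and $p\le\delta^{-m}Q(x,\tilde t)\le CHr\delta^{-m}$.

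As $T$ has volume at most $A\delta^m$, the braces in (5) are at most $CH^2r^2\delta^{-m}$, and $B\le CH\delta^{-m}$. Also $|\tilde t|\le Cn^b$ everywhere, so $\|p\|\le H\delta^{-m}n^{CJ}$. For $C_2$ large, it follows that $\varepsilon\|p\|\le H\delta^{-m}/n$ and $L\ge\log(2N+1)$.

It remains to check the condition on $\eta$. If $L\le N$, then $\delta\le L/N\le1$, and (a) gives $ML^d\le AN^kL^m$. If $L>N$, then $D\le3^dN^kL^m$. Theorem 1 therefore applies, and gives the ISE bound because $1/n\le\eta\le r^2$.

Since $f^*$ and $f$ are densities,
$$\|f^*-f\|_1=2\int_S(f-f^*)_+\le2(A\delta^m)^{1/2}\|f^*-f\|.$$
The exceptional event adds at most $2/n$ to the mean. ∎

*Proof of theorem 3.* The selected density has $L^1$ error at most three times that of the best candidate, plus $4\max_{E\in\mathcal A}|P'(E)-P(E)|$ (Devroye & Lugosi, 2001, ch. 6). There are $O(\log^6n)$ sets in $\mathcal A$. By Hoeffding's inequality the last term has mean $O\{(\log\log n/n)^{1/2}\}$, which is negligible. It thus suffices to exhibit one good candidate.

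We specify $N$ and $J$, and take $L$ and $\eta$ to be the smallest powers of two allowed by (7) for the half sample. If (8) fails, the asserted bound is trivial, since $L^1$ errors are at most 2. If it holds, the triple is among the candidates for large $n$.

In (i), take a power of two $N\in[\omega^{-1/\beta},2\omega^{-1/\beta})$, and $J=\lceil2\omega^{-1/\sigma}\rceil$. The upper limit on $\delta$ gives $J\ge N\delta$, and the lower limit gives $\delta^{-1}(J/N)^\gamma\le C\omega$. Also $N^kJ^m/n\le C\omega^2$. Hence $r\le C\omega(\log n)^{(m+1)/2}$.

In (ii), put
$$N_0=\max\{n^{1/(2\beta+k)},\ (n/\delta^2)^{1/(2\gamma+k)}\}.$$
The assumptions give $N_0\delta\le1$, $N_0\le n^{1/k}$ and $N_0^k/n=\omega^2$. Take $J=\lceil n^{1/(2\sigma)}\rceil$ and a power of two $N\in(JN_0/2,JN_0]$. The first three terms of (8) are $O(\omega)$, and the last is at most $CJ^{d/2}\omega(\log n)^{(m+1)/2}$. This proves the upper bounds.

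For the lower bounds we use Assouad's lemma (Devroye & Lugosi, 2001, ch. 15). Suppose that densities are indexed by $M$ signs, each sign governing the density on one of $M$ disjoint cells. If a change of one sign gives $L^1$ distance at least $s$ and squared Hellinger distance at most $1/n$, then the minimax $L^1$ risk is at least $cMs$.

Write $x=(y,z)$, with $k$ and $m$ coordinates. Choose a smooth periodic function $\kappa$ with $\kappa(s)=s$ for $|s|\le1/8$, and with just one further zero, which is simple. Let $\rho_j=\kappa(z_j)-e_j(y)$ for $j\le m$, the other components being zero. Here $|e|\le\delta$, and $e$ has bounded $C^\gamma$ norm. Then (a) holds. Multiply a profile $W(y,t)$ by a smooth cut-off in $z$ that is 1 on $[-1/16,1/16]^m$ and 0 outside $[-1/8,1/8]^m$. For $\delta\le1/32$ this shows that $\mathcal F(\delta)$ contains the densities
$$\delta^{-m}W\big(y,\{z-e(y)\}/\delta\big)$$
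of the two families below. (If $q>m$, a further cut-off in the unused components of $t$ secures (b).) Let $\varphi$ be a density on $\mathbb R^m$ with a $C^\infty$ square root, positive exactly on $\{|t|<1/2\}$.

First take $e=0$ and $\omega_1=n^{-1/(2+k/\beta+m/\sigma)}$. Let $W$ be $\varphi(t)$ plus disjoint signed smooth bumps of mean zero and height $c\omega_1$. Give the bumps sides of order $\omega_1^{1/\beta}$ in $y$ and $\omega_1^{1/\sigma}$ in $t$, and let them fill a fixed fraction of the region $|t|\le1/4$. One change of sign gives squared Hellinger distance at most $Cc^2\omega_1^{2+k/\beta+m/\sigma}\le1/n$. The risk is therefore at least a multiple of $\omega_1$. This settles (i), and also gives the first term in (ii).

Next take $W=\varphi(t)$ and $N_1=\lceil(n/\delta^2)^{1/(2\gamma+k)}\rceil$. In case (ii), $\omega_2=N_1^{-\gamma}/\delta\le1$. Let the first component of $e$ be a sum of signed smooth bumps of height $cN_1^{-\gamma}$, one in each of $N_1^k$ cubes, and let the other components vanish. A shift of $\varphi$ by a small amount $s$ gives $L^1$ distance at least a multiple of $s$, and squared Hellinger distance at most $Cs^2$. One change of sign thus gives $L^1$ distance at least a multiple of $\omega_2N_1^{-k}$, and squared Hellinger distance at most $Cc^2\omega_2^2N_1^{-k}\le1/n$. The risk is at least a multiple of $\omega_2$, which has the order of the second term in (ii). ∎

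*Proof of theorem 4.* Constants may now depend on $H$. Let $S$ be the $\delta$-neighbourhood of $\mathcal M$. It has volume at most $C\delta^m$, and every set of diameter $s$ has probability at most $Cs^k$.

(i) Expanding the squares in the definition of a free correction $g$ gives
$$2\int(\hat f-g)\phi\le\|\hat f\|^2-\|g\|^2$$
for all square integrable densities $\phi$. Taking first $\phi=1$ and then arbitrary $\phi$, we obtain
$$\|g\|\le\|\hat f\|,\qquad g\ge\hat f-\tfrac12\|\hat f\|^2\quad\text{almost everywhere}. \tag{12}$$

Sum the bound $|K_N(x)|\le C\prod_iN/(1+N|x_i|)$, valid for $|x_i|\le1/2$, over cubes of side $1/N$. This gives
$$\sup_x\int|K_N(x-y)|f(y)\,dy\le\Lambda=CN^m(\log2N)^d.$$
Thus $\hat f(X_i+y)=K_N(y)/n+R_i(y)$, where $\mathrm E|R_i(y)|\le\Lambda$. Since $\|\hat f\|^2=P_n\hat f$, we also have $\mathrm E\big|\|\hat f\|^2-D/n\big|\le\Lambda$.

Choose $a\in(1/k,b)$ with $ad-1<bm$, which is possible because $d/k-1=m/k<bm$. If $N\le n^a$, then $\mathrm E\|\hat f\|^2=o(\delta^{-m})$. By (12) and the Cauchy–Schwarz inequality, $\mathrm E\int_Sg\to0$, so the mean $L^1$ error tends to 2.

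If $N>n^a$, then $nN^{-k}$ and $n\Lambda/D$ tend to zero uniformly. Let $I$ be a cube of side $c/N$ about the origin on which $K_N\ge3D/4$, and let $E=\bigcup_i(X_i+I)$. For almost all $y\in I$, (12) gives
$$g(X_i+y)\ge\frac D{4n}-|R_i(y)|-\frac12\Big|\|\hat f\|^2-\frac Dn\Big|.$$
Each cube $X_i+I$ meets another with probability at most $CnN^{-k}$. Summing over the cubes that meet no other, we get
$$\mathrm E\int_Eg\ge n\Big(\frac cN\Big)^d\Big\{(1-CnN^{-k})\frac D{4n}-\frac32\Lambda\Big\}.$$
This is bounded away from zero, whereas $\int_Ef\le CnN^{-k}\to0$.

(ii) Every line meets $S$ in a set of length at most $C\delta^{1/2}$. Consider a normal component whose largest standard deviation is $s$. Conditioning on its other principal coordinates shows that it gives $S$ mass at most $C\delta^{1/2}/s$.

Let $\lambda\to\infty$ so slowly that $n(\lambda^2\delta^{1/2})^k\to0$. A component with $s\ge\lambda\delta^{1/2}$ gives $S$ mass at most $C/\lambda$. Any other component has mass at most $d/\lambda^2$ outside the ball of radius $\lambda^2\delta^{1/2}$ about its mean. Remove these balls, at most $n$ in number, from $S$. The remaining set has mass $O(1/\lambda)$ under the mixture and $1-o(1)$ under $f$, uniformly over all mixtures. ∎
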